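# Who Pays for the Reward? Self-Financed Answering and Knowledge Creation under Generative AI

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards for answering are a natural remedy when generative AI drains a question-and-answer platform, but somebody has to pay for them. We ask how much the contributors can finance themselves in the matching model of Sun (2026). Our instrument is a tariff: a stake on each question received and a reward for each answer given. If some agents stay out and the marginal contributor answers more often than average, a small reward funded entirely by stakes attracts contributors at given traffic and supports an equilibrium with more knowledge creation. We then compare tariffs with a planner who observes abilities and costs, but who needs voluntary participation, treats question types alike, and has the same budget. If net returns to contributing are concave in ability rank, a tariff delivers an explicit fraction of the planner's answers. The fraction is at least one half and tends to one as questions become scarce. No mechanism that must elicit ability guarantees more. Under a monotonicity condition on the question mix, the factor one half carries over to equilibrium knowledge creation.

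## 1 Introduction

A platform that loses questions to generative AI can lose its best answerers as well. Take a forum on which five volunteers now wait for each new question. The experts, whose time is worth the most, stop showing up, and the remaining questions go to people who often cannot answer them. Paying for answers would bring the experts back, but a forum with falling traffic has little to pay with. Suppose instead that everyone who takes a question puts a small stake into a pot, and that the pot is divided among those who deliver an answer. The forum spends nothing. Can such an arrangement do the work of a subsidy?

We study this question in the model of Sun (2026). Users post the problems they fail to solve privately, volunteers answer them, and answers to knowledge-enhancing questions add to a depreciating archive. AI diverts questions and raises the value of volunteers' time. Sun proposes a per-answer reward and observes that it strengthens incentives when the question mix, the posted flow, and the contributor pool are held fixed. Its financing is not modeled, and its equilibrium effect is left unsigned.

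One feature of that model makes the financing question interesting. Outside options rise with ability faster than platform returns do. The contributor closest to leaving is therefore the one who answers most often, while those who answer least collect the largest rents. Moving money from non-answerers to answerers taxes people who will stay and pays people who might go.

We obtain three sets of results. First, a reward can pay for itself and still attract contributors. At a given flow and mix of questions, every exactly balanced reward weakly raises the pool's answer rate. If participation is incomplete and the marginal contributor answers more often than average, a small balanced reward also enlarges the pool, and it supports an equilibrium with strictly more creation.

Second, a stake and a reward recover much of what any mechanism could achieve. Our benchmark is a planner who sees abilities and costs, but who cannot compel participation and, like Sun's contributors, does not distinguish question types. Provided some agent strictly gains from receiving a question, tariffs approach the self-financed planner's resolution rate as questions become scarce. Under a concavity condition they deliver at least a fraction $\gamma(\rho)\ge 1/2$ of the planner's answers, where $\rho$ is the number of questions per willing contributor. If better resolution does not tilt posting toward knowledge-enhancing questions, they also support at least half of the self-financed planner's equilibrium creation.

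Third, the guarantee is exact. For every $\rho$, no mechanism that must elicit ability can guarantee more than $\gamma(\rho)$. The platform without a tariff guarantees no positive fraction.

Section 2 sets out the model. Section 3 studies self-financed rewards, and Section 4 determines their limits. Section 5 discusses earlier work and scope. The appendices contain the proofs, a worked example, and an extension.

## 2 Model

The primitives are those of Sun (2026), with one-period question lifetimes and continuous cost distributions. We fix the environment (human-only or AI) and the archive stock $K$, and suppress both where possible.

### 2.1 Posting and the archive

Questions are routine ($L$) or knowledge-enhancing ($H$). After private attempts, masses $A_L\ge0$ and $A_H>0$ remain unresolved, with $A_L+A_H\le1$. Private diversion by AI lowers these masses.

A public answer is worth $V_H>V_L>0$ to the two kinds of asker. Posting costs have a continuous distribution function $\Gamma$, with $\Gamma(0)=0$ and $\Gamma(d)>0$ for $d>0$. If posted questions are resolved with probability $\sigma\in(0,1]$, the posted flow and its knowledge-enhancing share are

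$$
Q(\sigma)=A_L\Gamma(\sigma V_L)+A_H\Gamma(\sigma V_H),\qquad
\omega(\sigma)=\frac{A_H\Gamma(\sigma V_H)}{Q(\sigma)}.
$$

Each resolved $H$-question adds $\Delta>0$ to the archive. Creation is

$$
h=\Delta\,\omega(\sigma)\,\sigma Q(\sigma)=\Delta A_H\,\sigma\,\Gamma(\sigma V_H), \tag{1}
$$

which is strictly increasing in $\sigma$. Next period's stock is $(1-\lambda)K+h$, so a steady state has $h=\lambda K$.

### 2.2 Answering and participation

A unit mass of agents is indexed by ability rank $n\in[0,1]$. An agent either works elsewhere for $w(n)$ or commits the period to the platform before learning whether she will be matched. The function $w$ is nonnegative, continuous, and strictly increasing. AI may raise it. Each contributor receives at most one question, and each question reaches at most one contributor.

Before her match-specific cost, a contributor values giving an answer at

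$$
c(\sigma)=\beta\Delta\,\omega(\sigma)+u-C(K).
$$

Here $\beta\ge0$ is her concern for the archive, $u$ is her private benefit, and $C(K)$ is a common cost that falls with the stock.

Once matched, she draws a cost $z$ from $F(\cdot\mid n)$. The function $F$ is jointly continuous, equals zero for $z\le0$, and equals one for $z\ge\bar c$. It is nondecreasing in $n$, so abler agents draw lower costs. If an answer is worth $k$ to her, she answers with probability $F(k\mid n)$ and expects

$$
\Pi(n,k)=\mathbb E\big[(k-z)^+\mid n\big]=\int_0^kF(z\mid n)\,dz .
$$

Payoffs are linear in transfers.

### 2.3 Tariffs and period equilibrium

A *tariff* $(p,\zeta)$ charges a stake $p$ to each matched contributor and pays a reward $\zeta\ge0$ per answer. A negative stake is a retainer. Sun's reward is the case $p=0$.

Fix a flow $Q\in(0,1]$ and a value $c$. An *outcome* of the tariff at $(Q,c)$ is a participation profile $x:[0,1]\to[0,1]$ with mass $N=\int x>0$ such that, for almost every $n$,

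$$
x(n)=\begin{cases}1&\text{if }\ \nu\,[\Pi(n,c+\zeta)-p]>w(n),\\[2pt]
0&\text{if }\ \nu\,[\Pi(n,c+\zeta)-p]<w(n),\end{cases}
\qquad \nu=\min\{1,Q/N\}. \tag{2}
$$

The pool's answer rate and the mass of answers are

$$
s=\frac1N\int_0^1x(n)F(c+\zeta\mid n)\,dn,\qquad Y=\min\{N,Q\}\,s .
$$

The outcome costs the platform $\min\{N,Q\}(\zeta s-p)$. It is *self-financed* if $p\ge\zeta s$ and *balanced* if $p=\zeta s$.

An *equilibrium* of a tariff is a resolution rate $\sigma\in(0,1]$ together with an outcome at $(Q(\sigma),c(\sigma))$ in which $Y=\sigma Q(\sigma)$. We set aside the inactive profile, in which nobody posts.

The *baseline* is the tariff $(0,0)$. Its equilibria are Sun's active period equilibria. For results about the baseline we use the following consequence of Sun's single-crossing assumption.

**Assumption 1 (Baseline single crossing).** In every baseline outcome, $\nu\Pi(n,c)-w(n)$ is strictly decreasing in $n$.

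The baseline pool is then an interval $[0,N_0]$, and its marginal member is its ablest. We do not assume single crossing once a reward is paid.

### 2.4 A full-information benchmark

A *plan* is any rule, possibly random, that decides who commits, who is matched, who answers, and what each agent is paid. It may depend on ability and, after matching, on realized costs. Matched questions are drawn at random from the posted pool, and the rule does not depend on their type.

For rank $n$, let $x(n)\ge m(n)\ge y(n)$ be the probabilities of committing, being matched, and answering. Let $\kappa(n)$ be the expected match-specific cost incurred and $t(n)$ the expected transfer. Her gain over working elsewhere is

$$
U(n)=c\,y(n)-\kappa(n)+t(n)-x(n)w(n).
$$

Write $M=\int m$ and $Y=\int y$. A plan at $(Q,c)$ with outside budget $B\ge0$ must satisfy

$$
M\le Q,\qquad \int t\le B,\qquad U(n)\ge0\ \text{ for all }n .
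$$

It is self-financed if $B=0$. It is *incentive compatible* if no agent gains by posing as another rank. The benchmark is not required to be incentive compatible.

Equilibria of plans are defined as for tariffs. Every tariff outcome is an incentive-compatible plan.

## 3 Self-Financed Rewards and the Resolution Margin

### 3.1 A reward that pays for itself

One might expect the stake to undo the reward's effect on entry. Under Assumption 1 it does not.

**Proposition 1 (Balanced rewards).** *Maintain Assumption 1. Take a baseline equilibrium with resolution $\sigma_0$, pool $[0,N_0]$, and answer rate $s_0$. Let $Q=Q(\sigma_0)$ and $c=c(\sigma_0)$.*

*(i) For every $\zeta>0$, every balanced outcome at $(Q,c)$ has $s\ge s_0$. It therefore has $Y/Q\ge\sigma_0$ whenever $N\ge\min\{N_0,Q\}$.*

*Suppose also that $N_0<1$ and $F(c\mid N_0)>s_0$. Then, for all sufficiently small $\zeta>0$:*

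*(ii) Balanced outcomes at $(Q,c)$ exist, and each has $N>N_0$ and $s>s_0$.*

*(iii) There is a balanced equilibrium with reward $\zeta$ in which resolution and creation are strictly higher than in the baseline equilibrium.*

To first order, a balanced reward changes the per-match payoff of rank $n$ by $\zeta[F(c\mid n)-s_0]$. This is positive for the marginal contributor. It is negative for the weakest contributors, but they have rents to lose and stay.

Part (i) covers large rewards, which can drive weak contributors out. At a given flow and mix, these cannot lower resolution as long as every question still finds a contributor.

Part (iii) lets posting and the question mix respond, and it needs no uniqueness condition. At any baseline steady state satisfying its hypotheses, the archive can be made to grow without outside money.

### 3.2 What contributors can finance

Define rank $n$'s *bid* for a guaranteed question, when an answer is worth $k$, as

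$$
b(n,k)=\Pi(n,k)-w(n).
$$

Arranging bids from highest to lowest gives an inverse demand curve for questions:

$$
P(q,k)=\max\big\{p:\ |\{n:b(n,k)\ge p\}|\ge q\big\},\qquad 0<q\le1,
$$

with $P(0,k)=\max_nb(n,k)$. A higher reward shifts this curve up, and it may reorder the agents along it.

**Lemma 1 (Financing bound).** *Every plan at $(Q,c)$ with budget $B$ satisfies*

$$
\zeta Y\le B+\int_0^MP(q,c+\zeta)\,dq\qquad\text{for all }\zeta\ge0. \tag{3}
$$

Let $\bar\zeta=\max\{0,\bar c-c\}$. At this reward every matched contributor answers.

**Lemma 2 (Implementation by a tariff).** *Let $0<y\le q\le Q$ and $B\ge0$. Suppose*

$$
\zeta y\le B+q\,P(q,c+\zeta)\qquad\text{for all }\zeta\in[0,\bar\zeta]. \tag{4}
$$

*Then some tariff has an outcome at $(Q,c)$ with exactly $y$ answers, at most $q$ contributors, and cost at most $B$.*

The planner is limited by the areas under a family of demand curves. A tariff can use the rectangles under the same curves. The remaining results compare the two.

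### 3.3 Scarce questions

When questions are few, the rectangle nearly fills the area. Define

$$
\sigma^*(c)=\min\Big\{1,\ \inf_{\zeta>0}\frac{P(0,c+\zeta)}{\zeta}\Big\}.
$$

**Proposition 2 (Resolution when questions are scarce).** *Fix $c$ with $P(0,c)>0$.*

*(i) Every self-financed plan, at any flow $Q$, has $Y/Q\le\sigma^*(c)$.*

*(ii) For each $\sigma\in(0,\sigma^*(c))$ and all sufficiently small $Q$, some tariff has a self-financed outcome with $Y/Q=\sigma$.*

*(iii) We have $\sigma^*(c)\ge F(c\mid n)$ for every $n$ with $b(n,c)\ge0$. In contrast, under Assumption 1, baseline outcomes satisfy $\limsup_{Q\to0}Y/Q\le F(c\mid0)$.*

Heavy diversion thus has opposite effects under the two regimes. In the limit the baseline platform does no better than its least able agent. A platform with a tariff approaches the highest resolution rate that any self-financed plan can deliver.

The conclusion extends to equilibrium. Diversion that scales $A_L$ and $A_H$ in proportion leaves the function $c(\sigma)$ unchanged. Any $\sigma$ with $P(0,c(\sigma))>0$ and $\sigma<\sigma^*(c(\sigma))$ is therefore an equilibrium of a self-financed tariff once such diversion is strong enough.

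## 4 The Limits of Self-Financing

### 4.1 A guarantee at every flow

Away from the scarce limit, we need a restriction on the shape of bids.

**Assumption 2 (Curvature).** For every $k$, the bid $b(n,k)$ is concave in $n$.

This holds if answer probabilities are concave in rank and outside options are convex in rank. The functional forms in Sun's parametric example have both properties. Appendix C treats a weaker condition.

Let $\bar n=|\{n:b(n,c)\ge0\}|$ be the mass of agents willing to take a guaranteed question without pay. Let $\rho=Q/\bar n$, with $\rho=\infty$ if $\bar n=0$. Define the nonincreasing function

$$
\gamma(\rho)=\begin{cases}
\dfrac{2(1-\rho)}{2-\rho}&\text{if }0\le\rho\le\frac12,\\[8pt]
\dfrac{1}{2\rho(2-\rho)}&\text{if }\frac12\le\rho\le1,\\[8pt]
\dfrac12&\text{if }\rho\ge1.
\end{cases}
$$

**Proposition 3 (Tariffs against the full-information benchmark).** *Maintain Assumption 2. Take any plan at $(Q,c)$ with budget $B$, $M$ matches, and $Y>0$ answers.*

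*(i) At value $c$ and any flow of at least $M/2$, some tariff has an outcome with $Y/2$ answers and cost at most $B/2$.*

*(ii) For every $y\in(0,\gamma(\rho)Y]$, some tariff has an outcome at $(Q,c)$ with $y$ answers and cost at most $B$.*

Part (i) says that two posted numbers can reproduce any plan's output at half scale.

Part (ii) improves on this when contributors are idle. Every baseline contributor is willing to take a guaranteed question, so $\rho\le Q/N_0$. If the baseline has five contributors per question, the guarantee is at least $\gamma(1/5)=8/9$.

The tariffs in Proposition 3 are chosen with knowledge of the primitives. There is also a rule whose description requires none: let the stake clear the market for questions, and divide the proceeds equally among the answers. Call a balanced outcome *clearing* if $N=Q$ and $p>0$.

**Corollary 1 (Clearing stakes).** *If $P(Q,c)>0$, then a clearing outcome exists or a self-financed tariff resolves every question. In any clearing outcome, let $\bar b$ be the mean of $b(n,c+\zeta)$ among contributors. That outcome produces at least the fraction $p/\bar b$ of the answers of any self-financed plan at $(Q,c)$. Under Assumption 2, if $\rho\le1/2$, then $p/\bar b\ge\gamma(\rho)$.*

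The ratio $p/\bar b$ is the clearing price divided by the average winning bid. A platform that auctions its questions can thus bound its own shortfall from the bids, without Assumption 2.

### 4.2 Creation and the archive

A shortfall in answers discourages posting, so one might fear that the loss compounds in equilibrium. The next result shows that the factor one half survives.

It assumes that $\omega(\sigma)$ is nonincreasing. As Sun notes, this holds when the elasticity of $\Gamma$ is nonincreasing, which includes exponential posting costs.

**Corollary 2 (Equilibrium creation).** *Maintain Assumption 2 and let $\omega$ be nonincreasing. Take an equilibrium of a self-financed plan, with resolution $\sigma^F$ and creation $h^F$. Evaluate $\rho$ at $(Q(\sigma^F),c(\sigma^F))$.*

*(i) Every creation level in $(0,h^F/2]$ arises in an equilibrium of a self-financed tariff.*

*(ii) So does the resolution rate $\gamma(\rho)\sigma^F$.*

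*(iii) If the plan holds $K$ as a steady state at depreciation rate $2\lambda$, then a self-financed tariff holds $K$ as a steady state at rate $\lambda$.*

The condition on $\omega$ can be dropped if the platform may ration posting. Admitting a random half of the askers and applying Proposition 3(i) preserves resolution and the question mix, and yields creation $h^F/2$.

The gain over the baseline can decide whether the archive survives. Table 1 reports an uncalibrated example. AI halves the supply of knowledge-enhancing questions, removes three quarters of the routine ones, and raises outside options by one ninth.

**Table 1.** The example of Appendix B. Resolution and creation are evaluated at a mature archive.

| Regime | Resolution | Creation | Positive steady state |
|---|---|---|---|
| Human-only, baseline | 0.44 | 0.079 | 1.97 (largest) |
| AI, baseline | 0.40 | 0.032 | none |
| AI, self-financed tariff | 0.73 | 0.106 | 2.65 |
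| AI, any self-financed plan | at most 0.75 | at most 0.113 | at most 2.82 |

Self-financing cannot remove Sun's empty-archive shutdown. If $C(K)\ge\beta\Delta+u$, then $c\le0$ and $b(n,c)=-w(n)$. Inequality (3) with $B=\zeta=0$ then forces $M=0$. A tariff recycles contributors' rents, and at such a stock there are none.

### 4.3 No mechanism guarantees more

Menus, lotteries, or audits of answering costs might seem able to close the remaining gap. In the worst case they cannot.

**Proposition 4 (Sharpness).**

*(i) Suppose $F$ does not depend on $n$, $w$ is continuously differentiable, and $nw(n)$ is convex. If a self-financed incentive-compatible plan at $(Q,c)$ produces $Y>0$ answers, so does a self-financed tariff.*

*(ii) Fix $\rho\in(0,\infty)$ and $\varepsilon>0$. There is an economy satisfying Assumptions 1 and 2, with $\omega$ nonincreasing, in which a self-financed plan has an equilibrium with this value of $\rho$ and the following properties. Every equilibrium of a self-financed incentive-compatible plan has at most $\gamma(\rho)+\varepsilon$ times its answers, resolution, and creation. Every baseline equilibrium has at most $\varepsilon$ times these quantities.*

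*(iii) If Assumption 2 is dropped, then for every $\varepsilon>0$ there is an economy in which self-financed incentive-compatible plans attain at most $\varepsilon$ times the equilibrium creation of some self-financed plan.*

Under Assumption 2, therefore, $\gamma(\rho)$ is exactly the share of the benchmark's answers that can be guaranteed without observing ability, and tariffs attain it. Taking $\rho\ge1$ shows that the factor one half in Corollary 2(i) is also best possible.

## 5 Discussion

Sun (2026) supplies the model, the sorting pattern, and the reward instrument. We add the budget constraint, show that a balanced reward can raise equilibrium creation, and determine how much such rewards can guarantee.

Related work on AI and shared knowledge studies other instruments. Gans (2024) examines contribution incentives when AI is trained on users' content. Taitler and Ben-Porat (2025) study the regulation of training, and Acemoglu, Kong, and Ozdaglar (2026) study limits on the precision of AI advice. Fono, Ziser, and Ben-Porat (2026) argue that payments from AI firms could compromise a forum's autonomy, and propose that those firms supply questions instead. A self-financed tariff needs no cooperation from an AI provider.

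Recycling fees into rewards is an old idea. Falkinger (1996) gives a balanced scheme that rewards above-average contributions to a public good, and Morgan (2000) funds lottery prizes from ticket sales. Fullerton and McAfee (1999) auction entry into tournaments. The closest antecedent is Ghosh and McAfee (2012), who show that taxing entry to a crowdsourcing contest and rebating the proceeds to the winner can improve the best submission. Here the rebated fee increases entry itself, and the comparison is with all voluntary plans rather than with the untaxed platform alone. The mechanism behind Proposition 1 combines adverse selection through reservation wages, as in Weiss (1980), with sorting under piece rates, as in Lazear (2000).

Several of our tools are also borrowed. Bounds on the revenue rectangle relative to the area under a demand curve appear in Anderson and Renault (2003), Kremer and Snyder (2018), and Condorelli (2022). The constants $1/2$ and $1/e$, and the failure of any bound for hyperbolic demand, are familiar from that literature. The rent calculation in Proposition 4 follows Myerson (1981). Singer (2010) compares truthful and full-information procurement under an exogenous budget. In our problem the budget is raised from the suppliers, and both their bids and their output depend on the reward it finances. Lemmas 1 and 2 handle this circularity, and Corollary 2 carries the bound through the posting response.

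The results have limits. They establish that equilibria with the stated properties exist, and do not show that these are unique or that the archive converges to them. They concern creation rather than welfare, and weak contributors can lose. Answers must be verifiable, and stakes must not erode the intrinsic benefit $u$. Finally, a planner who could classify questions might outperform our benchmark. We have not determined the best guarantee against such a planner.

## Appendix A: Proofs

### A.1 Preliminaries

*Bids.* The function $b$ is continuous, and it is nondecreasing and 1-Lipschitz in $k$. Since $F$ is nondecreasing in cost,

$$
\Pi(n,c+\zeta)\ge\Pi(n,c)+\zeta F(c\mid n)\qquad(\zeta\ge0). \tag{5}
$$

The curve $P(\cdot,k)$ is the decreasing rearrangement of $b(\cdot,k)$. Hence $\int m\,b(\cdot,k)\le\int_0^MP(q,k)\,dq$ whenever $0\le m\le1$ and $\int m=M$.

The function $P$ is 1-Lipschitz in $k$. It is continuous in $q$, because a jump would leave a gap in the essential range of a continuous function on an interval. Thus $P$ is jointly continuous.

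*Limits of best responses.* Let $g(n,\theta)$ be continuous, with $\theta$ in a compact Euclidean set. Let $X(\theta)$ be the set of profiles equal to one almost everywhere on $\{g>0\}$ and zero almost everywhere on $\{g<0\}$. This set is nonempty and convex. A profile $x$ belongs to it exactly when $\int xg=\int g^+$.

Suppose $\theta_j\to\theta$ and $x_j\in X(\theta_j)$. A subsequence converges weakly in $L^2$ to a profile $x$. Along it, uniform continuity gives $\int x_j\varphi(\cdot,\theta_j)\to\int x\varphi(\cdot,\theta)$ for every continuous $\varphi$. Taking $\varphi=g$ shows that $x\in X(\theta)$. So the masses and answer totals generated by $X(\theta)$ form a correspondence with convex values and compact graph.

*Intermediate values.* Let $\mathcal Y$ be a correspondence on a compact interval, with compact graph and nonempty interval values. Suppose it contains a number at most $y$ at one endpoint and a number at least $y$ at the other. The sets $\{\min\mathcal Y\le y\}$ and $\{\max\mathcal Y\ge y\}$ are closed, nonempty, and cover the interval. They therefore intersect, and $y\in\mathcal Y(\theta)$ for some $\theta$.

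### A.2 Proof of Proposition 1

Write $f(n)=F(c\mid n)$. Let $\nu_0$ be the baseline match probability and $D(n)=\nu_0\Pi(n,c)-w(n)$. Then $D\ge0$ on $[0,N_0]$.

Consider a balanced outcome with $N\le N_0$, so that $\nu\ge\nu_0$. By (5), the gain from participating satisfies

$$
D_\zeta(n)\equiv\nu[\Pi(n,c+\zeta)-\zeta s]-w(n)\ \ge\ D(n)+\nu\zeta\,[f(n)-s]. \tag{6}
$$

*The answer rate.* If $N\ge N_0$, monotonicity of $f$ gives

$$
s\ \ge\ \frac1N\int xf\ \ge\ \frac1N\int_0^Nf\ \ge\ s_0. \tag{7}
$$

Suppose instead that $N<N_0$. For almost every $n\le N_0$ with $x(n)<1$ we have $D_\zeta(n)\le0$, so (6) gives $f(n)\le s$.

The function $g(n)=F(c+\zeta\mid n)-s$ is nondecreasing and satisfies $\int_0^1xg=0$. It follows that $\int_0^{N_0}xg\le0$. Indeed, either $g\le0$ on $[0,N_0]$, or $g\ge0$ on $[N_0,1]$. Therefore

$$
N_0(s_0-s)=\int_0^{N_0}(f-s)\ \le\ \int_0^{N_0}xg+\int_0^{N_0}(1-x)(f-s)\ \le\ 0 .
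$$

Since $Y/Q=\min\{1,N/Q\}\,s$, this proves (i).

*Entry.* Impose the additional hypotheses. Suppose there are balanced outcomes $x_j$ with rewards $\zeta_j\downarrow0$, masses $N_j\le N_0$, and answer rates $s_j$.

By (6), every rank with $D(n)>\zeta_j$ participates. By Assumption 1, $D>0$ on $[0,N_0)$. Hence $x_j\to\mathbf 1_{[0,N_0]}$ in $L^1$, and $s_j\to s_0$.

Choose $n_1<N_0$ with $f(n_1)>s_0$. For large $j$ we have $\zeta_j<D(n_1)$ and $s_j<f(n_1)$. By (6), the first inequality gives $D_{\zeta_j}>0$ on $[0,n_1]$, and the second gives $D_{\zeta_j}>0$ on $[n_1,N_0]$. By continuity, $D_{\zeta_j}>0$ slightly beyond $N_0$. This contradicts $N_j\le N_0$.

So for small $\zeta$ every balanced outcome has $N>N_0$. The last inequality in (7) is then strict, because $f\ge f(N_0)>s_0$ on $[N_0,N]$. In particular, every such outcome has $Y/Q>\sigma_0$.

*Equilibrium.* Fix such a $\zeta$, with $\zeta<D(0)$. Consider the compact convex set of points $(\sigma,\hat s,N,G)$ with $\sigma\in[\sigma_0,1]$, $\hat s\in[0,1]$, and $0\le G\le N\le1$. Map each point to the set of all $(\sigma',\hat s',N',G')$ such that:

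- $\sigma'=\max\{\sigma_0,\ G/\max\{N,Q(\sigma)\}\}$;
- $\hat s'\in[0,1]$ and $\hat s'N=G$;
- $(N',G')=\big(\int x,\ \int xF(c(\sigma)+\zeta\mid\cdot)\big)$ for some profile $x$ that is a best response to answer value $c(\sigma)+\zeta$, stake $\zeta\hat s$, and match probability $Q(\sigma)/\max\{N,Q(\sigma)\}$.

Since $Q(\sigma)\ge Q(\sigma_0)>0$, all the parameters are continuous. By A.1, the correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

Suppose the fixed point has $\sigma=\sigma_0$. Then $N>0$, since otherwise the match probability is one and all ranks with $D(n)>\zeta$ would participate. Thus $\hat s=G/N$, and we have a balanced outcome at $(Q,c)$. The entry step gives $G/\max\{N,Q\}=Y/Q>\sigma_0$, contradicting $\sigma'=\sigma_0$.

Hence $\sigma=G/\max\{N,Q(\sigma)\}>\sigma_0$. In particular $N>0$, and the fixed point is a balanced equilibrium. Creation is strictly higher by (1), which proves (iii). The same fixed-point argument with $\sigma$ held at $\sigma_0$ gives the existence claim in (ii). ∎

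### A.3 Proof of Lemma 1

Conditional on a match, rank $n$ draws her cost from $F(\cdot\mid n)$. Whatever answering rule the plan uses,

$$
(c+\zeta)y(n)-\kappa(n)\le m(n)\Pi(n,c+\zeta).
$$

Substitute $cy-\kappa=U-t+xw$ and integrate:

$$
\zeta Y+\int U\ \le\ B+\int\big[m(n)\Pi(n,c+\zeta)-x(n)w(n)\big]\,dn. \tag{8}
$$

Since $U\ge0$, $x\ge m$, and $w\ge0$, we obtain $\zeta Y\le B+\int m\,b(\cdot,c+\zeta)$. The rearrangement inequality in A.1 gives (3). ∎

### A.4 Proof of Lemma 2

*Candidate outcomes.* For $q'\in[0,q]$ and $\zeta\in[0,\bar\zeta]$, set $p=P(q',c+\zeta)$. Consider the profiles of mass $q'$ that equal one where $b(n,c+\zeta)>p$ and zero where $b(n,c+\zeta)<p$. Such profiles exist by the definition of $P$.

If $q'>0$, each is an outcome of the tariff $(p,\zeta)$, because $q'\le Q$ gives $\nu=1$. Let $\mathcal Y(q',\zeta)$ be the set of their answer totals. By A.1, it has interval values and a compact graph.

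*Reaching the target.* Move $(q',\zeta)$ along straight lines from $(0,0)$ to $(q,0)$ and then to $(q,\bar\zeta)$. We have $\mathcal Y(0,0)=\{0\}$ and $\mathcal Y(q,\bar\zeta)=\{q\}$. So $y\in\mathcal Y(q',\zeta)$ at some point on the path, and there $q'>0$.

*The budget.* On the second segment, the cost is $\zeta y-qP(q,c+\zeta)$, which is at most $B$ by (4). On the first, (4) at $\zeta=0$ bounds the cost by

$$
-q'P(q',c)\ \le\ -q'P(q,c)\ \le\ (q'/q)B\ \le\ B.\qquad∎
$$

### A.5 Proof of Proposition 2

*Upper bound.* By (3), $\zeta Y\le MP(0,c+\zeta)\le QP(0,c+\zeta)$ for every $\zeta>0$. Also $Y\le Q$. This gives (i).

*Attainment.* Let $0<\sigma<\sigma^*(c)$. The continuous function $P(0,c+\zeta)-\zeta\sigma$ is strictly positive on $[0,\bar\zeta]$, including at zero. By joint continuity, $P(Q,c+\zeta)\ge\zeta\sigma$ throughout this interval for all small $Q$. Lemma 2 with $q=Q$, $y=\sigma Q$, and $B=0$ gives (ii).

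*Comparison with the baseline.* If $b(n,c)\ge0$, then (5) gives $P(0,c+\zeta)\ge\zeta F(c\mid n)$. Hence $\sigma^*(c)\ge F(c\mid n)$.

In a baseline outcome,

$$
w(N_0)\le\nu\Pi(N_0,c)\le Qc/N_0 .
$$

Since $nw(n)$ is strictly increasing and vanishes at zero, $N_0\to0$ as $Q\to0$. Finally, $Y/Q\le s\le F(c\mid N_0)\to F(c\mid0)$. ∎

### A.6 Proof of Proposition 3

*Concavity of demand.* Fix $k$ and suppress it. Under Assumption 2, the set $I_i=\{n:b(n)\ge P(q_i)\}$ is an interval of length at least $q_i$, for $i=1,2$.

For $\tau\in[0,1]$, the interval $\tau I_1+(1-\tau)I_2$ has length at least $\tau q_1+(1-\tau)q_2$. On this interval $b\ge\tau P(q_1)+(1-\tau)P(q_2)$. Hence $P$ is concave in $q$, and Jensen's inequality gives

$$
\int_0^MP(q,k)\,dq\le M\,P(M/2,k). \tag{9}
$$

*Half scale.* By (3) and (9),

$$
\zeta\,\frac Y2\le\frac B2+\frac M2\,P(M/2,c+\zeta)\qquad\text{for all }\zeta\ge0 .
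$$

Lemma 2 with $q=M/2$, $y=Y/2$, and budget $B/2$ gives (i). The inequality also holds for any smaller $y$. This proves (ii) when $M\ge\bar n$, since then $\rho\ge1$.

*Fewer matches than willing agents.* Suppose $M<\bar n$. Put

$$
q=\min\{M,\bar n/2\},\qquad \tau=\frac{\bar n-q}{\bar n-M/2}\in(0,1].
$$

Then $q=\tau M/2+(1-\tau)\bar n$. Direct substitution shows that $q\tau/M=\gamma(M/\bar n)$; call this number $g$.

For $\zeta\ge0$ we have $P(\bar n,c+\zeta)\ge P(\bar n,c)\ge0$. Concavity, (9), and (3) therefore give

$$
qP(q,c+\zeta)\ \ge\ gM\,P(M/2,c+\zeta)\ \ge\ g\int_0^MP(q',c+\zeta)\,dq'\ \ge\ g(\zeta Y-B). \tag{10}
$$

Since $g\le1$, condition (4) holds for every $y\le gY$. Moreover $gY\le gM\le q\le Q$, and $g\ge\gamma(\rho)$ because $M\le Q$. Lemma 2 gives (ii). ∎

### A.7 Proof of Corollary 1

*Existence.* Use the outcomes of A.4 with $q'=Q$. Their surpluses $QP(Q,c+\zeta)-\zeta\mathcal Y(Q,\zeta)$ form an interval-valued correspondence with compact graph. The surplus is strictly positive at $\zeta=0$.

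If it is nonnegative at $\bar\zeta$, every question is resolved without a deficit. Otherwise, by A.1, some outcome with $\zeta>0$ has zero surplus. Its stake is at least $P(Q,c)>0$, so it is clearing.

*The bound.* In a clearing outcome, $\nu=1$ and the contributors are the mass $Q$ of highest bidders. Thus $P(q,c+\zeta)\ge p>0$ for $q\le Q$, and $\int_0^QP(q,c+\zeta)\,dq=Q\bar b$. Balance gives $\zeta>0$ and $\zeta Y=Qp$. By (3), any self-financed plan with $Y'$ answers has $\zeta Y'\le Q\bar b$. So $Y\ge(p/\bar b)Y'$.

If $\rho\le1/2$, then $Q<1$, and continuity of $P$ gives $p=P(Q,c+\zeta)$. Under Assumption 2, the first two inequalities of (10) with $M=q=Q$ give $p\ge\gamma(\rho)\bar b$. ∎

### A.8 Proof of Corollary 2

Write $Q^F=Q(\sigma^F)$ and $Y^F=\sigma^FQ^F$. Let $M\le Q^F$ be the plan's matches.

For $\sigma\le\sigma^F$ we have $c(\sigma)\ge c(\sigma^F)$, so participation in the plan remains voluntary at $c(\sigma)$. Applying the plan to a random fraction of agents scales matches and answers by that fraction and keeps it self-financed.

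*Creation.* Take any $\sigma>0$ with $y\equiv\sigma Q(\sigma)\le Y^F/2$. Then $\sigma<\sigma^F$. Scaling the plan by $\tau=2y/Y^F$ gives a self-financed plan at $(Q^F,c(\sigma))$ with $2y$ answers and $\tau M$ matches. Now

$$
\frac{\tau M}{2}\le\frac{y}{\sigma^F}\le\frac y\sigma=Q(\sigma).
$$

By Proposition 3(i), a self-financed tariff produces exactly $y$ answers at $(Q(\sigma),c(\sigma))$. So $\sigma$ is an equilibrium of that tariff.

At the $\sigma$ with $\sigma Q(\sigma)=Y^F/2$, creation is $\Delta\omega(\sigma)Y^F/2\ge h^F/2$. Creation is continuous in $\sigma$ and tends to zero with $\sigma$. This gives (i). Part (iii) is the case $h^F=2\lambda K$.

*Resolution.* Let $\sigma=\gamma(\rho)\sigma^F$. Scaling the plan by $Q(\sigma)/Q^F$ gives a self-financed plan at $(Q(\sigma),c(\sigma))$ with $\sigma^FQ(\sigma)$ answers. At this point the flow is no larger than $Q^F$ and the willing mass is no smaller, so their ratio is at most $\rho$. Proposition 3(ii) gives a self-financed tariff with exactly $\sigma Q(\sigma)$ answers. ∎

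### A.9 Proof of Proposition 4

*Information rents.* Let $F$ be independent of $n$, and write $\Pi(k)$ for $\Pi(n,k)$. An agent who imitates rank $n$ obtains the same distribution of matches, costs, answers, and transfers. This is true even if realized costs are observed. Incentive compatibility therefore requires

$$
U(n')\ge U(n)+x(n)[w(n)-w(n')]\qquad\text{for all }n,n'.
$$

Hence $U$ is Lipschitz, and $U(\cdot)+x(n)w(\cdot)$ is minimized at $n$. It follows that $U'=-xw'$ almost everywhere. Integrating by parts and using $U(1)\ge0$ gives $\int U\ge\int x(n)\,n\,w'(n)\,dn$.

Substitute this into (8) with $B=0$. The derivative $(nw)'$ is nonnegative and nondecreasing, and $x\ge m$. So for every $\zeta\ge0$,

$$
\zeta Y\ \le\ M\Pi(c+\zeta)-\int m\,(nw)'\ \le\ M[\Pi(c+\zeta)-w(M)]\ =\ MP(M,c+\zeta). \tag{11}
$$

Lemma 2 with $q=M$ and $y=Y$ proves (i).

*A family of economies.* Fix $Q\in(0,1)$, $c=1$, and $\delta\in(0,1/2)$. For every agent, the cost is uniform on $[0,\delta]$ with probability $\delta^2$. Otherwise it is uniform on $[1+\delta,\,1+\delta+\delta^2]$. Then

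$$
\Pi_0\equiv\Pi(1)=\delta^2(1-\delta/2),\qquad \Pi(1+\delta)=\Pi_0+\delta^3 .
$$

Let $r$ be continuously differentiable and strictly decreasing on $[0,1]$, with $r(0)=1$ and $nr(n)$ concave. Put $w(n)=\Pi_0[1-r(n)]$. Then $b(n,1)=\Pi_0r(n)$, Assumption 1 holds, and part (i) applies. Define

$$
R=\max_{0\le q\le Q}q\,r(q),\qquad I=\int_0^Qr(n)^+\,dn .
$$

By (11) at $\zeta=\delta$, every self-financed incentive-compatible plan has $Y\le(\Pi_0R+\delta^3)/\delta$. Every baseline outcome has $Y\le\delta^2Q$.

*The informed plan.* Match every rank $n\le Q$ with $r(n)\ge0$, leave all others off the platform, and make no transfers. Rank $n$ answers after every low cost draw. She also answers after high draws with total probability

$$
\frac{\Pi_0r(n)}{\delta+\delta^2}\le\delta\le1-\delta^2 .
$$

Each such answer loses her at most $\delta+\delta^2$, so $U(n)\ge0$. The plan produces $Y^F\ge\Pi_0I/(\delta+\delta^2)$ answers.

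For self-financed incentive-compatible plans, therefore,

$$
\frac{Y}{Y^F}\le(1+\delta)\,\frac{R+\delta^3/\Pi_0}{I}\ \longrightarrow\ \frac RI\qquad\text{as }\delta\to0 .
$$

For the baseline, the ratio tends to zero.

*Posting.* Set $\beta=0$, $u-C(K)=1$, and $A_L=A_H=Q/2$. Let $\sigma^F=Y^F/Q$ and

$$
\Gamma(d)=\min\{1,\ d/(\delta\sigma^FV_L)\}.
$$

The ratio $\Gamma(\sigma V_H)/\Gamma(\sigma V_L)$ is nonincreasing, and hence so is $\omega$.

For $\sigma\ge\delta\sigma^F$ everyone posts. In that range the flow is $Q$, and both answers and creation are proportional to $\sigma$. So $\sigma^F$ is an equilibrium of the informed plan, and the bounds above apply to every equilibrium in that range. An equilibrium with $\sigma<\delta\sigma^F$ has at most $\delta$ times the informed plan's answers, resolution, and creation.

*Choice of $r$.* For (ii), choose $\bar n\in(0,1)$ with $Q=\rho\bar n<1$, and let $r(n)=1-n/\bar n$. Bids are affine in $n$, so Assumption 2 holds. The maximum defining $R$ is attained at $q=\min\{Q,\bar n/2\}$, and direct calculation gives $R/I=\gamma(\rho)$.

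For (iii), let $r(n)=\eta/(n+\eta)$. Then $R\le\eta$ and $I=\eta\log(1+Q/\eta)$, so $R/I\to0$ as $\eta\to0$.

In both cases, taking $\delta$ small after fixing $r$ completes the proof. ∎

## Appendix B: Parametric Example

Let ability be $\alpha=(1+n)/2\in[1/2,1]$. Costs and outside options are

$$
F(z\mid\alpha)=\begin{cases}\alpha z&0\le z\le1,\\ \alpha+(1-\alpha)(z-1)&1\le z\le2,\end{cases}
\qquad w=v\alpha^2 .
$$

Set $\beta=0$, $\Delta=1$, $u=3/4$, $\lambda=0.04$, $V_H=1$, and $V_L=1/2$. Let $C(K)=\tfrac34e^{-20(K-1)}$ and $\Gamma(d)=\min\{d,1\}$. The environments differ as follows.

| Environment | $A_L$ | $A_H$ | $v$ |
|---|---|---|---|
| Human-only | 0.4 | 0.4 | 0.3 |
| AI | 0.1 | 0.2 | 1/3 |

Posted flow is $Q=A\sigma$ with $A=A_H+A_L/2$, and creation is $h=A_H\sigma^2$. The value $c$ is nonpositive for $K\le1$ and always below $3/4$. It is within $10^{-7}$ of $3/4$ for $K\ge1.9$, which is what Table 1 calls a mature archive.

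Assumption 2 holds because $F$ is affine and $w$ is convex in $\alpha$. For $c>0$, Assumption 1 holds because $c^2/2<9/32<2v\alpha$.

*Baseline.* Let $a$ be the marginal ability. Then $N=2a-1$ and $s=c(2a+1)/4$. Since $c^2/2<v$, the cutoff is interior and $\nu c^2/2=va$. Using $\nu\le Q/N$ and $\sigma\le s$,

$$
\frac{a(2a-1)}{2a+1}\le\frac{Ac^3}{8v},
$$

with equality when $Q\le N$. The left side is increasing in $a$. The solution with equality at $c=3/4$ therefore bounds resolution and creation at every stock.

- In the human-only economy that solution has $a\approx0.683$, $\sigma\approx0.444$, and $h\approx0.0787$. Since $Q\approx0.266<N\approx0.365$, it is an equilibrium at $c=3/4$. The largest steady state is approximately $1.97$.
- Under AI it has $a\approx0.574$, $\sigma\approx0.403$, and $h\approx0.0324$, again with $Q<N$. Creation is zero for $K\le1$ and below $0.033<\lambda K$ for $K>1$. There is no positive steady state.

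*Tariff under AI.* Choose $\zeta$ so that $k=c+\zeta=0.99$. Bids are

$$
b=\frac{3k^4}{16}-\frac13\Big(\alpha-\frac{3k^2}{4}\Big)^2 .
$$

The stake $p=3k^4/16-Q^2/48$ attracts the abilities within $Q/4$ of $3k^2/4$, which have mass $Q$. Thus $\sigma=3k^3/4\approx0.728$ and $Q=\sigma/4\approx0.182$. The pool is approximately $[0.690,0.781]$, which lies inside the support.

Creation is approximately $0.106$, giving a steady state $K\approx2.65$. At that stock $p\approx0.179$ exceeds $\zeta\sigma\approx0.175$, so the tariff is self-financed.

*Upper bound under AI.* The highest bid at $k=1$ is $3/16$. Applying (3) with $\zeta=1-c\ge1/4$ gives $\sigma\le3/4$ for every self-financed plan. Hence $h\le0.1125$, and every steady state has $K\le2.8125$.

## Appendix C: A Weaker Curvature Condition

Suppose ability $\alpha$ has a log-concave density on a compact interval, and bids are concave in $\alpha$. Assumption 2 is the case of a uniform density. Then Proposition 3(i) holds with $1/e$ in place of $1/2$.

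To see this, let $\Psi$ be the ability measure. Prékopa (1973) shows that a measure with a log-concave density satisfies

$$
\Psi\big(\tau I_1+(1-\tau)I_2\big)\ge\Psi(I_1)^\tau\,\Psi(I_2)^{1-\tau}
$$

for all intervals $I_1,I_2$ and $\tau\in(0,1)$. Applying this to the superlevel sets of bids, as in A.6, shows that $P(q,k)$ is concave in $\log q$.

The mean of $\log q$ over $(0,M]$ is $\log M-1$. Jensen's inequality therefore gives $\int_0^MP(q,k)\,dq\le MP(M/e,k)$. Combining this with (3), Lemma 2 applies with $q=M/e$, $y=Y/e$, and budget $B/e$.

The argument in A.8 then gives parts (i) and (iii) of Corollary 2 with $e$ in place of $2$.
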